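# Lost-Sales Inventory Models with a Time Lag: A Superpolynomial Query Bound under Correlated Demand

Claude

*Autonomous unpublished manuscript*

**Abstract:** The single-product inventory problem without back orders can be solved by network methods once its scenario tree is written out, even with correlated demands and a delivery lag. We ask whether it can be solved approximately without writing out the tree, by querying conditional demand distributions. For a horizon of $k$ periods, a lag of $k/2$ and arbitrarily correlated demands, we prove that relative error $\varepsilon$ requires $k^{\Omega(\log(1/\varepsilon)/\log\log k)}$ queries. This holds for $2^{-k^{1/3}}\le\varepsilon\le(\log k)^{-30}$, with demands in $\{0,1,2\}$, holding cost 1 and shortage cost $2k$. If also $\varepsilon\le k^{-8}$, it holds with both costs equal to 1 and demands at most $k$. Hence the model has no fully polynomial approximation scheme based on such queries or on conditional sampling. No complexity hypothesis is used.

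## Introduction

This paper establishes a limit on what network structure can do for dynamic inventory problems. El Agizy [1] showed that the single-product problem with discrete demands becomes a network flow problem on its scenario tree. He recommended the approach for two situations in which dynamic programming is costly, correlated demands and a lag in delivery, and left its efficiency unexamined.

The network has a node for every demand history, so it generally grows exponentially with the horizon. The question is therefore whether a nearly optimal order can be found by examining a polynomially small part of it. We show that this is impossible in general when both situations occur together.

In the model considered, a decision maker orders one item in each period and receives it a fixed number of periods later. Stock left over is held at a cost, and demand that cannot be met is lost at a cost. Costs are linear and do not change with time. There are no setup costs or capacities. The decision maker may ask for the exact distribution of the next demand after any history, and all other computation is free.

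The next section states the result and shows that multistage minimum cut programs can be written as inventory problems. It then uses a network whose maximum flow is hard to estimate, and substitutes this network into its own arcs repeatedly. Each substitution multiplies the number of queries by a power of $k$, but reduces the cost at stake by only a power of $\log k$. The network is constructed in the Appendix.

No matching upper bound is proved. The result does not cover independent demands, a bounded lag, or an error that stays fixed as the horizon grows.

## Dynamic inventory model with a time lag

### • *Stochastic program*

Let $x_t$ be the order placed at the start of period $t$, as a function of the earlier demands $b_1,\dots,b_{t-1}$. It arrives at the start of period $t+L$. Let $u_t$ be the shortage and $v_t$ the closing stock. With holding cost 1 and shortage cost $\alpha>0$, the problem is

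$$\min\ \mathrm E\sum_{t=1}^k(\alpha u_t+v_t)\tag{1}$$

subject to

$$b_t=v_{t-1}+x_{t-L}+u_t-v_t,\qquad x_t,u_t,v_t\ge0,\qquad u_tv_t=0,$$

where $v_0=0$ and $x_t=0$ for $t\le0$. Its optimal value is denoted by OPT. Logarithms are to base 2.

A *query* names a demand history. It returns the exact conditional distribution of the next demand, together with a random continuation of the history to period $k$. An impossible history is reported as such.

An *$\varepsilon$-method* for a class of demand laws is a randomized algorithm that learns about the law only by queries and performs one of the following tasks on every law in the class:

1. It places orders period by period, with expected cost at most $(1+\varepsilon)\mathrm{OPT}$.
2. It estimates OPT to within $\varepsilon\,\mathrm{OPT}$, with probability at least $5/6$.

We take $k=2L$ and consider two settings, each allowing arbitrary correlation:

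- **(A)** $\alpha=2k$, and demands lie in $\{0,1,2\}$.
- **(B)** $\alpha=1$, and demands lie in $\{0,1,2,k\}$.

**Theorem**

*Let $k$ be even and sufficiently large, and let $\varepsilon\ge2^{-k^{1/3}}$. Suppose that $\varepsilon\le(\log k)^{-30}$ in setting (A), or that $\varepsilon\le k^{-8}$ in setting (B). Then every $\varepsilon$-method makes, on some demand law, an expected number of queries at least*

$$k^{\log(1/\varepsilon)/(1260\log\log k)}.\tag{2}$$

*For task 1, the bound applies to the queries made before the first order.*

Taking $\varepsilon=k^{-8}$ gives $k^{\Omega(\log k/\log\log k)}$ in either setting, so no method is polynomial in $k$ and $1/\varepsilon$. In setting (A), polynomially many queries cannot even guarantee an error that decreases faster than every power of $1/\log k$.

Earlier work gives several positive results. With independent demands and immediate delivery there is a fully polynomial approximation scheme [2]. Balancing policies come within a factor of two for back orders under arbitrary correlation [3], and for lost sales with a lag under independent and certain correlated demands [4]. Sampling gives approximation schemes for a class of linear programs with a fixed number of stages [5]. Chen and Goldberg [6], guided by a network flow interpretation, solve general optimal stopping problems in time polynomial in the horizon for each fixed error. Cetin, Chen and Goldberg [7] obtain related results for packing problems and list lower bounds as an open direction.

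The negative results we know concern exact solution [2], sample sizes for a particular method [8], or general models in which probabilities depend on decisions [9, 10]. We know of no published superpolynomial query bound for a convex single-product inventory model.

### • *Deterministic-equivalent network*

The following fact is essentially known [11, 12]. We record it to show that the instances in the Theorem do have network structure.

**Proposition 1**

*With finitely many scenarios and integer demands, program (1) is the dual of a network flow problem and has an integer optimal policy.*

**Proof**

Use the cumulative orders $X_t$ and cumulative sales $S_t$ at the nodes of the tree as variables. Minimize

$$\mathrm E\Big[\sum_t(X_{t-L}-S_t)+\alpha\Big(\sum_tb_t-S_k\Big)\Big]$$

subject to $X_t\ge X_{t-1}$, $S_t\le X_{t-L}$ and $S_t\le S_{t-1}+b_t$, with zero initial values. The objective decreases in each $S_t$. It is therefore optimal to take $S_t=\min(X_{t-L},S_{t-1}+b_t)$, which is the dynamics of (1). Each constraint has at most one coefficient $+1$ and one coefficient $-1$, and an integer right side. Both assertions follow. ∎

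### • *Cut programs as inventory problems*

Let $\xi=(\xi_1,\dots,\xi_D)$ have independent components, uniform on $\{1,\dots,A\}$, where $A\ge2$ is a power of two. A *cut program* has variables $z_1,\dots,z_n\in[0,1]$, divided into consecutive nonempty stages $0,\dots,D-1$. A variable $z_i$ of stage $d$ may depend on $\xi_1,\dots,\xi_d$, and $\mathrm E_i$ denotes expectation given this information. The objective to be minimized is

$$F(z)=\mathrm E\Big[\sum_{i<j}a_{ij}(z_i-z_j)^++\sum_ic_iz_i\Big],\qquad 0\le a_{ij}\le\bar a_{ij}.\tag{3}$$

The numbers $\bar a_{ij}$ and $c_i$ are *public*, meaning that they are known functions of $\xi$. The numbers $a_{ij}$ depend on $\xi$ and on one hidden bit $y(\xi)$. We assume given constants $Z$ and $\omega_i$ such that, for every $\xi$,

$$\sum_{i<j}\bar a_{ij}+\sum_i|c_i|\le Z,\qquad \mathrm E_i\Big[\sum_{j>i}\bar a_{ij}+|c_i|\Big]\le\omega_i,\qquad\sum_i\omega_i\le Z.\tag{4}$$

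**Proposition 2**

*Let $L\ge2n(1+\log A)$. Put $\theta=L/(4Z)$ in setting (A) and $\theta=1/(24L^2Z)$ in setting (B). In each setting there are a demand law and a constant $C$ with these properties.*

*(a) Each feasible $z$ gives a policy of cost $C+\theta F(z)$. Each deterministic policy costs at least $C+\theta F(z)$ for some feasible $z$ in which $z_1$ is the point of $[0,1]$ nearest to $x_1-1$.*

*(b) For fixed $Z$ and $\omega_i$, the constant $C$ is a public number plus a number that does not depend on the $c_i$.*

*(c) $\mathrm{OPT}\le5LD\log A$ in setting (A), and $\mathrm{OPT}\le k^2$ in setting (B).*

*(d) Each query can be answered by reading at most one hidden bit.*

**Proof**

*The first $L$ periods.* Divide these periods into $n$ consecutive blocks of integer lengths $\ell_i\ge\log A+2\theta\omega_i$. This is possible because $n(1+\log A)+2\theta Z\le L$. Let block $i$ begin in period $r_i$.

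In the last block of stage $d$, let the first $\log A$ demands be the binary digits encoding $\xi_{d+1}$. All other demands in these periods are zero. No stock has arrived yet, so the cost of these periods does not depend on the policy.

Put $X_r=x_1+\dots+x_r$ and $\zeta_i=X_{r_i}-i$. The information available in period $r_i$ is exactly that allowed for $z_i$. Orders placed after period $L$ never arrive.

*Tests.* A test is a set $T\subseteq\{1,\dots,n\}$ with at most two elements. Let $e_i$ indicate whether $i\in T$, with $e_0=0$. Under test $T$, the demand in period $L+r_i$ is $1+e_i-e_{i-1}$, and the other demands after period $L$ are zero.

For $r$ in block $i$, the total demand in periods $L+1,\dots,L+r$ is $i+e_i$. The total shortage in those periods is

$$U_i=\max\Big(0,\ \max_{j\le i}(e_j-\zeta_j)\Big).$$

The closing stock is $X_r-i-e_i+U_i$. Thus the last $L$ periods cost

$$\sum_{r=1}^LX_r-\sum_i\ell_i(i+e_i)+\Psi_T(\zeta),\qquad \Psi_T=\sum_i\ell_iU_i+\alpha U_n.\tag{5}$$

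Write $W_i=\alpha+\sum_{j\ge i}\ell_j$. For $z\in[0,1]^n$ and $i<j$,

$$\Psi_\emptyset=0,\qquad\Psi_{\{i\}}=W_i(1-z_i),\qquad\Psi_{\{i,j\}}=W_i(1-z_i)+W_j(z_i-z_j)^+.\tag{6}$$

Given $\xi$, assign probabilities

$$P(\{i,j\})=\frac{\theta a_{ij}}{W_j},\qquad P(\{i\})=\sigma_i+\sum_{j>i}\frac{\theta(\bar a_{ij}-a_{ij})}{W_j},$$

with public $\sigma_i\ge0$ still to be chosen. The total probability of the tests whose least element is $i$ is then the public number

$$\rho_i=\sigma_i+\sum_{j>i}\theta\bar a_{ij}/W_j.$$

We shall complete the law so that every policy costs at least

$$\text{constant}+\mathrm E\Big[\sum_ig_i\zeta_i+\sum_TP(T)\Psi_T(\zeta)\Big],\tag{7}$$

with equality when $X_r=i+z_i$ throughout block $i$ for a feasible $z$. The coefficients $g_i$ will be public and satisfy

$$g_i\ge0,\qquad\alpha P(\emptyset)\ge\sum_ig_i,\qquad\mathrm E_i[g_i-W_i\rho_i-\theta c_i]=0.\tag{8}$$

*Setting (A).* Take $g_i=\ell_i$ and

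$$W_i\sigma_i=\ell_i-\theta\,\mathrm E_i\Big[c_i+\sum_{j>i}\bar a_{ij}W_i/W_j\Big].$$

Since $W_i/W_j\le2$, we have $0\le W_i\sigma_i\le\ell_i+\theta\omega_i$. Hence $\sum_i\rho_i\le(L+2\theta Z)/\alpha=3/8$. Give the remaining probability to the empty test. Then (8) holds. Relation (7) follows from (5), because $X_r\ge X_{r_i}$ in block $i$.

*Setting (B).* Take

$$\sigma_i=\theta|c_i|/W_i,\qquad g_i=\theta c_i+W_i\rho_i,\qquad P(\emptyset)=\sum_ig_i.$$

Again (8) holds. Since $1\le W_i\le2L$, we have $\sum_i\rho_i\le\theta Z$ and $\sum_ig_i\le3L\theta Z$. The total probability $\pi$ of all tests is therefore at most $4L\theta Z\le1/2$. Define $\lambda_1,\dots,\lambda_L$ by the identity

$$(1-\pi)\sum_r\lambda_rx_r=\sum_ig_iX_{r_i}-\pi\sum_rX_r,$$

and set $\lambda_{L+1}=0$. Then $|\lambda_r|\le8L^2\theta Z=1/3$.

With the remaining probability $1-\pi$, make the last $L$ demands independent. The demand in period $L+r$ is 0 with probability $p_r=(1+\lambda_r)/(2+\lambda_{r+1})$, and is $k$ otherwise.

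If $X_L\le k$, each demand of size $k$ clears the stock. By backward induction, a unit arriving in period $L+r$ then changes the expected cost by

$$-(1-p_r)+p_r(1+\lambda_{r+1})=\lambda_r.$$

Thus the expected cost in this case is a public constant plus $\sum_r\lambda_rx_r$ when $X_L\le k$. The cost is convex in the orders, since cumulative shortages are maxima of affine functions. So it is at least this affine function everywhere. Combining this with (5) gives (7).

*Conclusion.* Lower each $\zeta_i>1$ to 1. This leaves every $\Psi_T$ unchanged and does not increase (7).

Next raise each negative $\zeta_i$ to 0, and let $\mu$ be the largest increase, for the given $\xi$. The linear term rises by at most $\mu\sum_ig_i$. No $\Psi_T$ rises, and $\Psi_\emptyset$ falls by at least $\alpha\mu$. By (8), expression (7) again does not increase.

The resulting $z$ is feasible, and (6) and (8) turn (7) into $C+\theta F(z)$. Conversely, for any feasible $z$, the sequence $X_r=i+z_i$ is nondecreasing and defines a policy. This proves (a).

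The only part of $C$ that is not public comes from the term $-\sum_i\ell_ie_i$ in (5). It equals $-\theta\,\mathrm E\sum_{i<j}a_{ij}\ell_j/W_j$, which proves (b).

In setting (A), the policy $z\equiv1$ costs at most $\alpha D\log A+L$. In setting (B), ordering nothing costs at most $L+kL$. This proves (c).

The first $L$ demands have a public law and determine $\xi$. Given $\xi$, the law of the others depends only on $y(\xi)$. This proves (d). ∎

### • *Networks with hidden switches*

Consider a directed network with source $s^+$ and sink $s^-$. Some arcs are fixed and have capacity 1. The others are *switches*, numbered $1,\dots,A$, and switch $e$ has capacity $y_e\in\{0,1\}$. Let $\varphi(y)$ be the maximum flow.

**Proposition 3**

*Let $J$ be a sufficiently large power of two, and put*

$$N=2^J,\qquad A=8J^{12}N,\qquad\gamma=N/(16J),\qquad Q=\lfloor N^{1/5}\rfloor.$$

*There is a network with $A$ switches, at most $A$ fixed arcs and at most $A$ vertices, with the vertices ordered so that every switch points forward. There are also laws $P_0,P_1$ on $\{0,1\}^A$ such that:*

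*(a) $\varphi\le\gamma$ always under $P_0$, and $\varphi\ge2\gamma$ always under $P_1$.*

*(b) For any adaptive procedure reading at most $Q$ switches, the laws of its answers under $P_0$ and $P_1$ are within total variation distance $Q^{-2}$.*

The proof is in the Appendix. The essential point is that $Q$ is exponential in $J$, while the ratio

$$R=A/\gamma=128J^{13}$$

is only polynomial.

Now label the complete $A$-ary tree of depth $D$ with bits. The root has a given bit $y_0$. A node with bit $\beta$ draws the vector of its children's bits from $P_\beta$, independently of the other nodes at its depth. The bits at the leaves are the hidden bits $y(\xi)$.

The next argument is a form of the simulation used in the composition theorem of Gavinsky, Lee, Santha and Sanyal [13].

**Proposition 4**

*Suppose a procedure reads only leaf bits and finds $y_0$ with probability at least $2/3$ for each value of $y_0$. Then its expected number of reads is at least $\frac13(Q/3)^D$.*

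**Proof**

We generate bits only when they are requested. Repeated requests receive the stored answer and are not counted.

Suppose a node is asked for the bit of a new child. Let $p_\beta$ be the probability under $P_\beta$ that this bit is 1, given the node's earlier answers. The node draws a uniform $\vartheta\in[0,1]$ and answers 1 exactly when $\vartheta<p_\beta$, where $\beta$ is its own bit. It requests its own bit only when first needed, that is, when $\vartheta$ falls between $p_0$ and $p_1$.

If the requests at depth $d$ are answered as though the bits had been drawn in advance, the same is true at depth $d+1$. By induction, the procedure sees the correct law.

Fix a node, and fix all random numbers except its own. This determines whether the node is ever questioned. Until it requests its own bit, the questions it receives form a deterministic decision tree.

An answer history $h$ is reached without such a request with probability at most $\min(P_0(h),P_1(h))$. Let $h0$ and $h1$ be its two extensions. We have

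$$P_0(h)(p_0-p_1)=(1-p_1)\big[P_0(h1)-P_1(h1)\big]-p_1\big[P_0(h0)-P_1(h0)\big].$$

Take absolute values and sum over the histories of one length. By Proposition 3(b), the request occurs at any given one of the first $Q$ questions with probability at most $2Q^{-2}$. A later request requires more than $Q$ questions. Hence, if the node receives $m$ questions,

$$\Pr(\text{it requests its bit})\le\frac2Q\Pr(m\ge1)+\Pr(m>Q)\le\frac3Q\,\mathrm Em.$$

Sum over the nodes at each depth. The root bit is requested with probability at most $(3/Q)^D$ times the expected number of leaf reads. The runs for the two values of $y_0$ coincide until that request, so its probability must be at least $1/3$. ∎

**Proposition 5**

*For each $\chi\in[-1,0]$ there is a cut program on these leaf bits with $n\le1+DA$ and $Z=11D\gamma R^D$. For each $z_1\in[0,1]$, its minimum over the other variables is*

$$C_0+\gamma(y_0+\chi)z_1.\tag{9}$$

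*Only the coefficient $c_1$ depends on $\chi$. In particular, $C_0$ and the $\omega_i$ do not.*

**Proof**

Begin with $z_1$. Give each stage one variable for each vertex of the network, in the order of Proposition 3.

For $1\le d\le D$, let $z'_d$ and $z''_d$ be the variables of stage $d-1$ at the tail and head of switch $\xi_d$. Put $z'_0=z_1$ and $z''_0=0$. Stage $d$ contributes

$$R^d\Big[\sum_{\text{fixed }(i,j)}(z_i-z_j)^++\gamma(z'_d-z_{s^+})^++\gamma(z_{s^-}-z''_d)^++\gamma(z_{s^-}-z_{s^+})\Big],$$

where the unprimed variables belong to stage $d$. Add the root term $\gamma\chi z_1$ and the leaf term

$$R^D\gamma\,y(\xi)(z'_D-z''_D)^+.$$

The leaf term points forward. Any backward term is public, and is put in the form (3) by the identity $(z_j-z_i)^+=(z_i-z_j)^++z_j-z_i$.

After this rewriting, the absolute coefficients from stage $d$ total at most $9AR^d$. The root and leaf terms each add at most $AR^{D-1}$. This gives the first bound in (4).

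For a variable $z_i$ of stage $d$, add the absolute contributions to $c_i$ and to all $\bar a_{ij}$ with $j>i$, counting the root term as $\gamma$. This sum depends only on $\xi_{d+1}$. Taking its mean as $\omega_i$ gives the other two bounds.

First restrict all variables to $\{0,1\}$. We claim that, at a node of depth $d$ with bit $\beta$, the least conditional expected cost of stages $d,\dots,D-1$ and the leaf term is

$$\text{constant}+R^d\gamma\beta\,(z'_d-z''_d)^+.\tag{10}$$

This is true by definition for $d=D$. Suppose it is true for $d+1$. Since $R^{d+1}\gamma/A=R^d$, averaging over the children supplies exactly the switch terms of the network, multiplied by $R^d$.

Minimize over the vertices other than the source and sink. Apart from the constant and the factor $R^d$, the choices $(z_{s^+},z_{s^-})=(1,0),(0,0),(1,1)$ cost, respectively,

$$\varphi-\gamma,\qquad\gamma z'_d,\qquad\gamma(1-z''_d).$$

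The choice $(0,1)$ costs at least $\gamma$. So the minimum is

$$\min\big(\varphi-\gamma,\ \gamma(z'_d-z''_d)^+\big).$$

By Proposition 3(a), this is the constant $\varphi-\gamma$ when $\beta=0$, and is $\gamma(z'_d-z''_d)^+$ when $\beta=1$. This proves (10), and hence (9) for binary variables.

For general $z$, we have $F(z)=\int_0^1F(\mathbf 1\{z>\tau\})\,d\tau$, and each thresholded solution is feasible. Thus (9) is a lower bound. By convexity, it is attained by a convex combination of the binary optima for $z_1=0$ and $z_1=1$. ∎

### • *Proof of the Theorem*

Choose a power of two $J$ with $\frac14\log k<J\le\frac12\log k$, and put

$$D=\Big\lfloor\frac{\log(1/\varepsilon)}{30\log\log k}\Big\rfloor.$$

Then $1\le D\le k^{1/3}$ and $J^{15D}\le\varepsilon^{-1/2}$. Also $A\le8J^{12}\sqrt k$, so $L\ge2n(1+\log A)$ for large $k$.

Apply Proposition 2 to the program of Proposition 5. By part (c),

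$$\frac{12\,\mathrm{OPT}}{\theta\gamma}\le
\begin{cases}2640\,D^2R^D\log A\le J^{15D}&\text{in setting (A)},\\[2pt]
792\,DR^Dk^4\le J^{15D}k^4&\text{in setting (B)},\end{cases}$$

for large $J$. In both settings it follows that

$$\varepsilon\,\mathrm{OPT}\le\theta\gamma/12.\tag{11}$$

For task 1, take $\chi=-1/2$. By (9) and Proposition 2(a), the cost of a policy exceeds OPT by at least $\frac12\theta\gamma\,|z_1-(1-y_0)|$. By (11), an $\varepsilon$-method has $\mathrm E|z_1-(1-y_0)|\le1/6$. Guessing that $y_0=1$ exactly when $x_1<3/2$ is therefore correct with probability at least $2/3$.

For task 2, run the method once with $\chi=-1$ and once with $\chi=0$. By (9) and Proposition 2(b), the two optimal values differ by a public number plus $\theta\gamma(y_0-1)$. With probability at least $2/3$, both estimates are within $\theta\gamma/12$, and they then determine $y_0$.

Each query reads at most one leaf. By Proposition 4, the method therefore makes at least $\frac16(Q/3)^D$ queries in expectation on some labeling of the tree. For large $k$ we have $Q\ge18k^{1/21}$, so this is at least $k^{D/21}$. Finally, $D\ge\log(1/\varepsilon)/(60\log\log k)$, which gives (2). ∎

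## Summary

With a delivery lag, the lost-sales problem retains a network formulation and integer optimal policies. It also contains general multistage cut programs. As a result, when the lag is half the horizon and demands are arbitrarily correlated, no method based on conditional distributions or samples is polynomial in both the horizon and the inverse error.

A fully polynomial scheme of this kind must therefore restrict the lag or the demand process. It remains open whether a quasi-polynomial number of queries always suffices.

## Appendix

This Appendix proves Proposition 3, with its own notation. The idea of concealing a chain of rarely encountered links by a hierarchy of decoy vertices comes from the lower bound of Behnezhad, Roghani and Rubinstein [14] for local matching algorithms. Routing through random midpoints is due to Valiant [15]. The backward exposure in Step 5 is in the spirit of coupling from the past [16].

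**1. Sites and links.** A *state* is a pair in $\{0,\dots,J-1\}\times\{+,-\}$, consisting of a rank and a sign. Put $\delta=1/(32J^2)$ and $\eta=\delta/4$.

There are $N$ *sites*, named by the elements of $\{0,1\}^J$. For each $i=1,\dots,J-1$, exactly $\delta N$ sites have tag $i$. The others are *plain*. Within each of these classes, all $2J$ states occur equally often. The pairs of tag and state are assigned to the names in uniformly random order.

Define the following symmetric stochastic matrices on states.

- $M_i$ fixes the states of rank below $i$. It replaces any other state by a uniform state of rank at least $i$. For a plain site, $M$ is the identity.
- $G_\beta$ draws a *mark*. Each mark $0,\dots,J-1$ has probability $\eta$, and otherwise nothing happens. Mark $i<J-1$ exchanges ranks $i$ and $i+1$, keeping the sign. Mark $J-1$ exchanges the two states of rank $J-1$ if $\beta=1$, and does nothing if $\beta=0$.

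For sites $u,v$ with states $s_u,s_v$, put

$$\kappa(u,v)=2J\,\big(M_{\mathrm{tag}(u)}\,G_\beta\,M_{\mathrm{tag}(v)}\big)(s_u,s_v).$$

Then $\kappa$ is symmetric, $\kappa\le2J$, and $\sum_v\kappa(u,v)=N$. For each ordered pair $(u,v)$, independently create a Poisson number of *links* from $u$ to $v$, with mean $J^4\kappa(u,v)/N$.

**2. The network.** Each site has a fixed arc $u_{\rm in}\to u_{\rm out}$. It also has two terminal switches. The switch $s^+\to u_{\rm in}$ is on when $s_u=(0,+)$, and $u_{\rm out}\to s^-$ is on when $s_u=(0,-)$.

There are $J^{11}$ copies of a routing graph. Each has layers $0,\dots,2J$, and each layer is a copy of $\{0,1\}^J$.

A link from $u$ to $v$ picks a uniform copy and a uniform word $w\in\{0,1\}^J$. Its route leads from $u_{\rm out}$ through every layer to $v_{\rm in}$. For $0\le j\le J$, its vertex in layer $j$ has the first $j$ digits of $w$ and the remaining digits of $u$. Its vertex in layer $2J-j$ has the first $j$ digits of $w$ and the remaining digits of $v$.

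Every arc that a route could use is a switch, and it is on when some link uses it. This gives $J^{11}(4J+2)N+2N\le A$ switches. Make up the number with switches $s^+\to s^-$ that are always off.

List the vertices in this order: $s^+$, the $u_{\rm out}$, the successive layers, the $u_{\rm in}$, and $s^-$. All switches then point forward. There are at most $A$ vertices and $N$ fixed arcs.

**3. The flow.** Condition on all tags and states. Call a link *crowded* if it shares a routing vertex with another link.

In one layer, the numbers of links through the $J^{11}N$ vertices are independent Poisson variables with mean $J^{-7}$. The number of links sharing a vertex in that layer thus has mean at most $NJ^{-3}$ and variance at most $2J^4N$. By Chebyshev's inequality, with probability $1-O(J^{11}/N)$ the number of crowded links is at most

$$2(2J+1)NJ^{-3}\le\gamma/2.$$

Let $\beta=0$. Delete the first arc of each crowded link, and the fixed arcs of the tagged sites, of which there are at most $J\delta N=\gamma/2$. A remaining path from source to sink would have to follow whole links between plain sites. Such links preserve the sign, so there is no such path. Hence $\varphi\le\gamma$.

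Let $\beta=1$. Each state has the same number $m\ge4\gamma$ of plain sites. Arrange these classes in the order

$$(0,+),\dots,(J-1,+),(J-1,-),\dots,(0,-).$$

From a site in one class to a site in the next, the mean number of links is $J^3/(64N)$.

If two consecutive classes have no perfect matching, Hall's theorem gives subsets of sizes $i$ and $m+1-i$, one in each class, with no forward link between them. Taking $i$ to be the smaller size, this has probability at most

$$2\sum_{i\ge1}N^{2i}e^{-iJ^2/512}\le1/N.$$

If all the matchings exist, they give $m$ paths with no site in common. Discard those containing a crowded link. The others are arc-disjoint, so $\varphi\ge4\gamma-\gamma/2\ge2\gamma$.

Define $P_\beta$ as the law of the switches conditioned on the inequality required in part (a). This conditioning changes each law by $O(J^{11}/N)$ in total variation. It remains to compare the unconditioned laws.

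**4. From switches to a forest.** Reads can be simulated exactly with two operations:

- *Label* reports the state of a named site if its rank is 0, and otherwise reports only that its rank is positive.
- *Neighbor*, applied to $u$, returns an independently drawn site $v$, with probability $\kappa(u,v)/N$.

A terminal switch needs one Label operation. Now consider a switch in the first half of the routing graph, up to layer $J$. Whether a link uses it depends only on the link's starting site, word and copy. Since $\sum_v\kappa(u,v)=N$, these triples form a Poisson process of known intensity. The mean number using the switch is at most 1.

Generate those triples afresh, and complete each to a link by one Neighbor operation. Discard the new links that use a switch read earlier. Answer 1 if any link retained so far uses the present switch. This is exact, because a Poisson process is independent on disjoint sets. The second half is symmetric.

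The number of Neighbor operations in $Q$ reads is dominated by a Poisson variable of mean $Q$. It exceeds $3Q$ with probability at most $e^{-Q}$, and we stop the simulation before it does. At most $7Q$ sites are then touched.

Regard the pairs of tag and state as $N$ tickets, attached to names as the names are touched. A newly named site draws a uniform ticket. A Neighbor operation draws a ticket with probability $\kappa/N\le2J/N$, and an unused ticket receives a uniform untouched name. Except with probability $98JQ^2/N$, no used ticket is drawn.

Up to this error, the simulation agrees with the following *forest process*. A newly named site is a root, with an independent tag and a uniform state. Neighbor creates a child with an independent tag. The child's state is obtained from its parent's by applying, in order,

$$M_{\mathrm{tag(parent)}},\qquad G_\beta,\qquad M_{\mathrm{tag(child)}}.\tag{12}$$

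Attach the mark drawn by $G_\beta$ to the child. Give roots independent marks that are never used.

**5. Exposure of the forest.** Run the forest process with $\beta=0$. For each application of a matrix $M$, draw in advance a uniform replacement state for every possible tag. Expose these draws and the states of roots freely. Tags and marks will be exposed only in part.

To *open a site at level $i$* is first to open it at all lower levels, and then to inspect whether its tag is $i$ and whether its mark is $i$. A site open at level $i$ *stops* at that level if its tag lies in $\{1,\dots,i\}$. After each operation, apply these rules until nothing changes:

1. Every site is opened at level 0.
2. If a child is open at level $i$ and does not stop there, its parent is opened at level $i$. If in addition the child's mark is $i<J-1$, its parent is opened at level $i+1$.

Write $[s]_i=s$ if $s$ has rank at most $i$, and $[s]_i=\star$ otherwise. We claim that *the exposed data determine $[s_v]_i$ whenever $v$ is open at level $i$.*

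This holds for roots. For a child $v$, let $s'$ and $s''$ be the states after the first and second steps of (12). Put $j=i$ if $v$ does not stop at level $i$, and $j=\mathrm{tag}(v)-1$ if it does. Then:

- $[s_v]_i$ is determined by $[s'']_j$ and the exposed data.
- $[s'']_j$ is determined by the exposed part of the mark and by $[s']_{j'}$, where $j'=j+1$ if the mark is $j<J-1$, and $j'=j$ otherwise.
- The parent is open at level $j'$, by rule 2 applied at level $j$. Its value $[\,\cdot\,]_{j'}$, the exposed part of its tag and the replacement draws determine $[s']_{j'}$.

The claim follows by induction on depth.

All labels, and hence all choices made by the procedure, are therefore functions of the exposed data and independent randomness. A tag or mark not yet identified keeps its prior law, conditioned only on the values already excluded.

Let $n_i$ be the expected number of sites opened at level $i$. When a site is opened at level $i\ge1$, it stops there with conditional probability at least $\delta$. When a site is opened at level $i-1$, its mark is $i-1$ with conditional probability at most $\eta/(1-J\eta)\le2\eta$.

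Every site open at level $i\ge1$ has a child of one of two kinds:

- a child open at level $i$ that does not stop there;
- a child open at level $i-1$ with mark $i-1$.

Start from a site that stops at level $i$, and follow children of the first kind until one of the second kind is reached. The starting site is the nearest proper ancestor of this last child that stops at level $i$. The assignment is thus one-to-one. Taking expectations,

$$\delta n_i\le2\eta\,n_{i-1},\qquad\text{so}\qquad n_i\le n_{i-1}/2.$$

Since $n_0\le7Q$, some site is opened at level $J-1$ with probability at most $14Q/N$. If none is, the determination of the labels never uses the action of mark $J-1$. The run with $\beta=1$ and the same random choices then gives the same answers.

Adding the errors of Steps 3, 4 and 5, the total variation distance in part (b) is at most

$$O(J^{11}/N)+2e^{-Q}+196JQ^2/N+14Q/N.$$

Since $Q^4\le N^{4/5}$, this is less than $Q^{-2}$ for large $J$. ∎
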